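\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Proof of Spectral Convergence\\ for the Local Curved Mesh Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Peoples and Harlim on the eigenvalues of the Bochner Laplacian computed by the local curved mesh method. The proof compares each curved patch with the flat triangle through its three data points and applies the min--max principle. It needs no Christoffel symbols, duality argument, or perturbation theory for matrix pencils. When the local meshes fit together, as the original argument also requires, it bounds the error by $C(\lambda_\ell^2h^2+\lambda_\ell kh)$ without the original spectral gap condition. Here $h$ is the fill distance and $k$ is the number of neighbors. We also show that the gap condition forces the sample size to be bounded. This proves the stated theorem for the remaining meshes, and shows that the condition must be removed to obtain convergence.
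\end{abstract}

\section{Introduction}

Laplacians on vector fields give access to the geometry of a manifold that is known only through a finite sample. For the Bochner (or connection) Laplacian, spectral convergence of graph discretizations is proved in \cite{SW,BIKL}. An alternative is to discretize the weak form on small meshes built in the tangent planes, as Lai, Liang and Zhao \cite{LLZ} did for functions. Peoples and Harlim \cite{PH} extended this approach to vector fields by bending each mesh onto a fitted quadratic patch.

Their main theorem \cite[Theorem 4.1]{PH} concerns $N$ quasi-uniform points with fill distance $h$ on a $C^3$ surface in $\R^3$. Let $\lambda_\ell$ be the $\ell$th Bochner eigenvalue, $\lambda_{\ell,N}$ that of the pencil $(\bA,\bB)$ assembled with exact charts, and $\widehat\lambda_{\ell,N}$ that of the pencil assembled with fitted charts. The theorem states that if the Crawford number satisfies the gap condition $c(\bA,\bB)>C_*Nh^3$, then
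\begin{equation}\label{target}
\begin{split}
|\lambda_\ell-\widehat\lambda_{\ell,N}|
&\le|\lambda_\ell-\lambda_{\ell,N}|+|\lambda_{\ell,N}-\widehat\lambda_{\ell,N}|\\
&\le C_0\lambda_\ell^2h^2+\frac{C_1Nh^3}{c(\bA,\bB)}
\sqrt{1+\lambda_{\ell,N}^2}\sqrt{1+\widehat\lambda_{\ell,N}^2}.
\end{split}
\end{equation}
The original proof estimates the metric, its inverse and its Christoffel symbols, and runs a duality argument for the Ritz projection. It also relies on the error theory of generalized moving least squares \cite{MSD}, a perturbation theorem for least-squares problems, and Stewart's theorem on definite pencils \cite{Stewart}.

In this paper we replace these steps by a comparison of quadratic forms. A triangle enters three block rows of the stiffness matrix, in three different charts. In ambient coordinates, each chart gives the same integrand as the flat triangle, up to second order. On the flat triangle, the three test functions add up to the trial function. Hence the assembled forms have a small \emph{relative} error, and the min--max principle passes this error to the eigenvalues. For a fixed number of neighbors, the result (Theorem~\ref{convergence}) is \eqref{target} with both the gap condition and the factor $1/c(\bA,\bB)$ removed.

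Like the proof in \cite{PH}, this argument needs the local meshes to fit together into one triangulation. The statement in \cite{PH} does not list that requirement, so we also prove it without (Theorem~\ref{main}). One test vector shows that $c(\bA,\bB)=O(h^2)$, whereas $Nh^3$ has order $h$. The gap condition therefore forces $N$ to be bounded, and \eqref{target} follows at once. The statement about the large-sample limit is thus Theorem~\ref{convergence}.

Our tools are known. Comparison with flat triangles through the closest-point map is due to Dziuk \cite{Dziuk}. Ambient coordinates are used for vector Laplacians in \cite{HLL}, and for their eigenvalues by Reusken \cite{Reusken}, whose work is the closest to ours apart from \cite{PH} and contains the same tangential lift. Tangential vertex unknowns are compared with a conforming field in \cite{DN}, and polynomial patches that do not match are analyzed in \cite{DGS}. These papers treat methods assembled element by element, whereas here each block row has its own chart. Lemma~\ref{fit} uses the norming-set argument of \cite[Chapter 3]{Wendland}, and the abstract inequality behind Lemma~\ref{ritz} can be found in \cite{Liu}.

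Sections~\ref{charts} and~\ref{weak} describe the charts and the matrices. Section~\ref{proofs} contains the proofs, and Section~\ref{summary} records the scope of the results.

\section{Local Charts and Meshes}\label{charts}

This section fixes the setting, which is that of \cite[Section 4]{PH}. In particular, tangent planes and integrals are exact.

\subsection{Exact and fitted charts}

Let $M\subset\R^3$ be a compact $C^3$ surface without boundary. Its signed distance function $\rho$ is $C^3$ near $M$ \cite[Lemma 14.16]{GT}. Thus the normal $n=\operatorname{grad}\rho$, the projection $P=I-nn^\top$ and the closest-point map $\pi(x)=x-\rho(x)n(x)$ are $C^2$ there, and $n\circ\pi=n$.

The sample $\{x_1,\dots,x_N\}\subset M$ has fill distance $h=\max_{x\in M}\min_j|x-x_j|$. It is quasi-uniform: $|x_i-x_j|\ge 2h/c_q$ for $i\ne j$. Let $K(i)$ consist of the $k$ samples nearest to $x_i$, including $x_i$, and let $r_i$ be their largest distance from $x_i$. As in \cite{PH}, $h$ and the $r_i$ are assumed small. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M$, $c_q$ and the mesh regularity below. Comparing areas in packings and coverings by balls gives
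\begin{equation}\label{count}
c\le Nh^2\le C,\qquad ckh^2\le r_i^2\le Ckh^2 .
\end{equation}

Let the columns of $\bT_i\in\R^{3\times2}$ be an orthonormal basis of $T_{x_i}M$, and put $n_i=n(x_i)$. The \emph{nodes} at $x_i$ are the points $v_{ij}=\bT_i^\top(x_j-x_i)$ with $x_j\in K(i)$. A height function $\zeta$ defines the chart
\[
F_\zeta(v)=x_i+\bT_iv+\zeta(v)n_i .
\]
The exact chart of $M$ has $\zeta=z_i$, where $z_i(0)=0$, $Dz_i(0)=0$ and $\|z_i\|_{C^3}\le C$. The fitted chart has $\zeta=p_i$, a polynomial of degree at most two that minimizes $\|p_i-z_i\|_\omega$, where
\[
\|f\|_\omega^2=f(0)^2+\frac1k\sum_{x_j\in K(i),\ j\ne i}f(v_{ij})^2 .
\]
If $k\ge k_0$ for a large enough constant $k_0$, then $r_i>4h$ and
\begin{equation}\label{fill}
\text{every $v$ with $|v|\le r_i/2$ is within distance $h$ of a node.}
\end{equation}
Indeed, $|F_{z_i}(v)-x_i|\le 3r_i/4$, so the sample nearest to $F_{z_i}(v)$ belongs to $K(i)$.

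\subsection{Local meshes}

The \emph{ring} $R(i)$ consists of the triangles at the origin in a triangulation of the nodes. We use the same symbol for their union. Rings are always taken to be regular, as the interpolation estimates in \cite{PH} require: the origin is an interior point, and each triangle has diameter at most $Ch$ and inradius at least $ch$. This is automatic for Delaunay rings with $k\ge k_0$. In that case the nodes are $ch$-separated, and by \eqref{fill} an empty circle through the origin has radius at most $h$.

To each triangle $[0,v_{ij},v_{im}]$ of $R(i)$ we attach the \emph{flat triangle} $\sigma=[x_i,x_j,x_m]\subset\R^3$.

\begin{defi}
The rings are \emph{compatible} if they are the vertex stars of one triangulation of $M$. That is, each flat triangle arises from the rings of all three of its vertices, and the flat triangles form a triangulated surface $M_h$ which $\pi$ maps homeomorphically onto $M$.
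\end{defi}

\begin{remark}\label{grid}
Compatibility is used in the proof of \cite[Lemma 4.3]{PH}, where an integral over $M$ is split into ring triangles. Without it the method can be inconsistent even in a plane. On a square grid of spacing $s$, let each ring choose the Delaunay diagonals that miss its center. The scalar stiffness matrix is then the five-point stencil, but the rows of the mass matrix sum to $2s^2/3$ instead of $s^2$.
\end{remark}

\section{Discretization in Weak Form}\label{weak}

We regard a vector field as a map $W:M\to\R^3$ with $n\cdot W=0$. On any surface in $\R^3$, the covariant derivative is the tangential part of the ordinary derivative. On $M$ this reads $\nabla W=P\,dW$. The Bochner eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are those of the pair of forms
\[
a(W,V)=\int_M\langle\nabla W,\nabla V\rangle,\qquad b(W,V)=\int_M W\cdot V
\]
on $H^1(TM)$. We have $\lambda_1>0$. Indeed, a parallel field has locally constant length and vanishes wherever the Gauss curvature is nonzero, and each component of $M$ has a point of positive curvature.

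A discrete field is a list $\bU=(U_1,\dots,U_N)$ with $U_j\in T_{x_j}M$. The bases $\bT_j$ identify it with a vector in $\R^{2N}$. Let $\bU^{(i)}$ be the list that keeps $U_i$ and has zeros elsewhere. For $\zeta\in\{z_i,p_i\}$, let $y:R(i)\to\R^2$ be the piecewise affine map whose value at each vertex $v_{ij}$ is the least-squares solution of $DF_\zeta(v_{ij})\,y=U_j$. Then
\begin{equation}\label{field}
E_\zeta\bU=DF_\zeta\,y=\bT_iy+(D\zeta\,y)\,n_i
\end{equation}
is tangent to the patch $F_\zeta(R(i))$. At $v_{ij}$ it equals the orthogonal projection of $U_j$ onto the tangent plane of the patch. These are the local fields of \cite[Remark 3 and Section 4.3]{PH}. The stiffness and mass matrices are given by
\begin{equation}\label{matrices}
\begin{split}
\bW^\top\mathbf S\bU&=\sum_i\int_{F_{z_i}(R(i))}\langle\nabla E_{z_i}\bW^{(i)},\nabla E_{z_i}\bU\rangle,\\
\bW^\top\mathbf M\bU&=\sum_i\int_{F_{z_i}(R(i))}E_{z_i}\bW^{(i)}\cdot E_{z_i}\bU .
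\end{split}
\end{equation}
Their symmetric parts are $\bA$ and $\bB$. Using $p_i$ in place of $z_i$ gives $\widehat\bA$ and $\widehat\bB$. For $1\le\ell\le2N$, the eigenvalues of the two pencils in increasing order are $\lambda_{\ell,N}$ and $\widehat\lambda_{\ell,N}$. Inequality \eqref{target} presupposes that they are real and finite; in Theorem~\ref{convergence} this is part of the conclusion. The Crawford number is
\[
c(\bA,\bB)=\min_{|\bU|=1}\sqrt{(\bU^\top\bA\bU)^2+(\bU^\top\bB\bU)^2}.
\]

\section{Convergence of Eigenvalues}\label{proofs}

Section~\ref{patches} compares the patches with flat triangles. Section~\ref{variational} estimates the Ritz values of a subspace of $H^1(TM)$, and Section~\ref{quadratic} compares both pencils with the forms on that subspace. In these three subsections we assume $k_0\le k\le c_0/h$, where $c_0\le1$ is a small constant, and we write
\[
\delta=kh^2,\qquad\text{so that}\quad h^2\le\delta\le h .
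\]

\subsection{Approximation of the patches}\label{patches}

\begin{lem}\label{fit}
The fit $p_i$ is unique. On $R(i)$ we have $|D(p_i-z_i)|\le C\delta$ and $|D^2p_i|\le C$.
\end{lem}

\begin{proof}
Let $q$ have degree at most two, and let $m=\max_{|v|\le r_i/2}|q(v)|$. By scaling and equivalence of norms, $r_i|Dq|+r_i^2|D^2q|\le Cm$ for $|v|\le r_i$. Hence $|q|\ge m/2$ on a disc of radius $cr_i$ inside $\{|v|\le r_i/2\}$. For large $k_0$, this disc contains at least $ck$ nodes, by \eqref{fill} and \eqref{count}. Thus $m\le C\|q\|_\omega$, which gives uniqueness.

Let $t$ be the quadratic Taylor polynomial of $z_i$ at $0$. Then $q=p_i-t$ is the orthogonal projection of $z_i-t$, so $\|q\|_\omega\le\|z_i-t\|_\omega\le Cr_i^3$. Both $q$ and $z_i-t$ therefore have gradient $O(r_i^2)=O(\delta)$ and Hessian $O(r_i)$ for $|v|\le r_i$.
\end{proof}

Fix a flat triangle $\sigma$ arising from $R(i)$. It differs from the ring triangle by heights $O(h^2)$, so it is also regular. Taylor's formula then gives, for $\eta\in C^2(\sigma)$,
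\begin{equation}\label{taylor}
|\eta|+h|d\eta|\le C\Big(\max_{\text{vertices}}|\eta|+h^2\max_\sigma|d^2\eta|\Big).
\end{equation}
We regard functions of $v$ as functions on $\sigma$ through $v=\bT_i^\top(x-x_i)$. This gives three patches parameterized by $\sigma$, namely $\Phi=\pi$, $F_{z_i}$ and $F_{p_i}$. Let $P_\Phi$ be the orthogonal projection onto the range of $d\Phi$.

\begin{lem}\label{metric}
Each of the three patches satisfies $d\Phi^\top d\Phi=I+O(h^2)$ and $P_\Phi=P+O(\delta)$ on $\sigma$.
\end{lem}

\begin{proof}
By \eqref{taylor}, both $\rho$ and $n_i\cdot(x-x_i)$ are $O(h^2)$ on $\sigma$, with derivatives $O(h)$. By Lemma~\ref{fit}, $D\zeta=O(h)$ for both charts. Now
\[
\pi=x-\rho n,\qquad F_\zeta=x+\big(\zeta-n_i\cdot(x-x_i)\big)n_i .
\]
So a unit vector $\tau$ parallel to $\sigma$ has $d\Phi\,\tau=\tau+O(h)n_i+O(h^2)$ and $n_i\cdot\tau=O(h)$. Hence $|d\Phi\,\tau|^2=1+O(h^2)$.

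For $\Phi=\pi$ we have $P_\Phi=P$. For $\Phi=F_{z_i}$ we have $P_\Phi=P\circ\Phi$ and $\Phi(x)=x+O(h^2)$. Replacing $z_i$ by $p_i$ changes $d\Phi$, and so $P_\Phi$, by $O(\delta)$.
\end{proof}

\subsection{Ritz approximation}\label{variational}

Let $u:\sigma\to\R^3$ denote the affine interpolant of $\bU$ on a flat triangle. For compatible rings, define
\[
J\bU=(Pu)\circ(\pi|_{M_h})^{-1}.
\]
This field is tangent, continuous and piecewise $C^1$, and it equals $U_j$ at $x_j$. The range $\mathcal V_N$ of $J$ is therefore a subspace of $H^1(TM)$ of dimension $2N$. Let $\nu_1\le\dots\le\nu_{2N}$ be the eigenvalues of $(a,b)$ on $\mathcal V_N$.

For $f\in L^2(TM)$, let $Gf\in H^1(TM)$ solve $a(Gf,\cdot)=b(f,\cdot)$, and let $G_Nf$ solve the same problem in $\mathcal V_N$. We use two textbook estimates. First, affine interpolation of $g\in H^2(\sigma)$ has $H^1(\sigma)$ error at most $Ch\|g\|_{H^2(\sigma)}$ \cite[Theorem 4.4.4]{BS}. Second, $\|Gf\|_{H^2}\le C\|f\|_{L^2}$. This is interior elliptic regularity \cite[Theorem 8.8]{GT}: in a chart, each component of $Gf$ solves a scalar Poisson equation for a $C^2$ metric, with right side bounded in $L^2$ by $C(\|f\|_{L^2}+\|Gf\|_{H^1})\le C\|f\|_{L^2}$.

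\begin{lem}\label{ritz}
For compatible rings, $0\le \lambda_\ell^{-1}-\nu_\ell^{-1}\le Ch^2$ for all $\ell\le2N$.
\end{lem}

\begin{proof}
Put $W=Gf$ and $U_j=W(x_j)$. Then $u$ interpolates $W\circ\pi$, and $(W-J\bU)\circ\pi=P(W\circ\pi-u)$. On each $\sigma$, the map $\pi$ is bounded in $C^2$ and nearly isometric by Lemma~\ref{metric}. The two estimates above thus give $\|W-J\bU\|_{H^1}\le Ch\|f\|_{L^2}$. Since $G_Nf$ is the $a$-orthogonal projection of $Gf$ onto $\mathcal V_N$,
\[
0\le b(f,Gf-G_Nf)=a(Gf-G_Nf,Gf-G_Nf)\le Ch^2\,b(f,f).
\]
So $G_N\le G\le G_N+Ch^2I$ on $L^2(TM)$. The operators $G$ and $G_N$ are compact and self-adjoint, with nonzero eigenvalues $\lambda_\ell^{-1}$ and $\nu_\ell^{-1}$. The min--max principle gives the claim.
\end{proof}

\subsection{Approximation of the quadratic forms}\label{quadratic}

Each patch over $\sigma$ carries a tangent field $\tilde u$, namely $\tilde u=Pu$ for $\Phi=\pi$ and $\tilde u=E_\zeta\bU$ for $\Phi=F_\zeta$. Put
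\[
|u|_0=\max_\sigma|u|,\qquad |u|_1=|u|_0+|du|\le Ch^{-1}|u|_0 .
\]

\begin{lem}\label{local}
For each of the three patches, $|\tilde u-u|+|P_\Phi\,d\tilde u-P\,du|\le C\delta|u|_1$ on $\sigma$.
\end{lem}

\begin{proof}
For $\Phi=\pi$, write $\tilde u=u-\eta n$ with $\eta=n\cdot u$, so that $P\,d\tilde u=P\,du-\eta\,dn$. The function $\eta$ vanishes at the vertices and $|d^2\eta|\le C|u|_1$. By \eqref{taylor}, $|\eta|\le Ch^2|u|_1$, as required.

For $\Phi=F_\zeta$, formula \eqref{field} gives
\[
\tilde u-u=\bT_i\xi+\eta n_i,\qquad \xi=y-\bT_i^\top u,\qquad \eta=D\zeta\,y-n_i\cdot u .
\]
At a vertex, $\tilde u=P_\Phi u$ and $u=Pu$. There $\tilde u-u$ is normal to the patch, and it has size $O(\delta)|u|_0$ by Lemma~\ref{metric}. The unit normal of the patch is $n_i+O(h)$. Hence the vertex values satisfy $\eta=O(\delta)|u|_0$ and $\xi=O(h\delta)|u|_0$. The map $\xi$ is affine, so $|\xi|+|d\xi|\le C\delta|u|_0$. In particular $|y|+|dy|\le C|u|_1$. The first three derivatives of $\zeta$ are bounded, so $|d^2\eta|\le C|u|_1$, and \eqref{taylor} gives $|\eta|+h|d\eta|\le C\delta|u|_1$. Finally,
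\[
P_\Phi\,d\tilde u-P\,du=(P_\Phi-P)\,du+P_\Phi\bT_i\,d\xi+(P_\Phi n_i)\,d\eta .
\]
Since $P_\Phi n_i=O(h)$, each term is $O(\delta)|u|_1$.
\end{proof}

\begin{lem}\label{forms}
For compatible rings and every $\bU$,
\[
\bU^\top\bA\bU=(1+O(kh))\,a(J\bU,J\bU),\qquad
\bU^\top\bB\bU=(1+O(kh))\,b(J\bU,J\bU).
\]
The same holds for $\widehat\bA$ and $\widehat\bB$. Moreover, $\nu_{2N}\le Ch^{-2}$.
\end{lem}

\begin{proof}
By Lemmas~\ref{metric} and~\ref{local}, any two interpolants $w,u$ satisfy, on each patch,
\begin{align*}
\int_{\Phi(\sigma)}\langle\nabla\tilde w,\nabla\tilde u\rangle
&=\int_\sigma\langle P\,dw,P\,du\rangle+O(\delta h^2)\,|w|_1|u|_1,\\
\int_{\Phi(\sigma)}\tilde w\cdot\tilde u
&=\int_\sigma w\cdot u+O(\delta h)\,|w|_0|u|_0 .
\end{align*}
Symmetrization does not change a quadratic form, so we may use \eqref{matrices} with $\bW=\bU$. Each $\sigma$ occurs there once for each of its vertices $x_i$, with $w$ the interpolant of $\bU^{(i)}$. These three functions $w$ sum to $u$, and each has $|w|_0+h|w|_1\le C|u|_0$. For $J\bU$ we take $\Phi=\pi$ and $w=u$. With $Q_s=\sum_\sigma h^2|u|_s^2$, we obtain
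\begin{equation}\label{common}
\begin{split}
\bU^\top\bA\bU,\quad \bU^\top\widehat\bA\bU,\quad a(J\bU,J\bU)
&\;=\;\int_{M_h}|P\,du|^2+O(kh)\,Q_1,\\
\bU^\top\bB\bU,\quad \bU^\top\widehat\bB\bU,\quad b(J\bU,J\bU)
&\;=\;\int_{M_h}|u|^2+O(kh)\,Q_0 .
\end{split}
\end{equation}
Since $u$ is affine on each triangle, $Q_0\le C\int_{M_h}|u|^2$. For each vertex $x_j$ of $\sigma$ we have $|n\cdot U_j|\le Ch|U_j|$ on $\sigma$, so $|n^\top du|\le C|u|_0$. Hence $Q_1\le C\int_{M_h}(|P\,du|^2+|u|^2)$. For small $c_0$ we can absorb the error terms in \eqref{common}. Using $b\le a/\lambda_1$, this gives
\[
Q_0\le C\,b(J\bU,J\bU),\qquad Q_1\le C\,a(J\bU,J\bU).
\]
The relative bounds now follow from \eqref{common}. So does the last claim, because $a(J\bU,J\bU)\le CQ_1\le Ch^{-2}Q_0$.
\end{proof}

\subsection{Main result}

Combining Lemmas~\ref{ritz} and~\ref{forms} gives convergence with no gap condition.

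\begin{theo}\label{convergence}
Suppose that the rings are compatible and $k_0\le k\le c_0/h$. Then $\bA,\bB,\widehat\bA,\widehat\bB$ are positive definite. For all $\ell\le2N$ we have $\lambda_{\ell,N}\le C\lambda_\ell$ and
\[
|\lambda_\ell-\lambda_{\ell,N}|+|\lambda_{\ell,N}-\widehat\lambda_{\ell,N}|
\le C_0\lambda_\ell^2h^2+Ckh\,\lambda_{\ell,N}.
\]
The constants are independent of $N$, $h$, $k$ and $\ell$.
\end{theo}

\begin{proof}
By Lemma~\ref{forms}, the matrices are positive definite for small $c_0$. By the min--max principle, both $\lambda_{\ell,N}$ and $\widehat\lambda_{\ell,N}$ equal $(1+O(kh))\nu_\ell$. Lemma~\ref{ritz} gives $0\le\nu_\ell-\lambda_\ell\le Ch^2\nu_\ell\lambda_\ell$. Since $h^2\nu_\ell\le C$, this implies first $\nu_\ell\le C\lambda_\ell$, and then
\begin{equation}\label{bias}
0\le\nu_\ell-\lambda_\ell\le C_0\lambda_\ell^2h^2 .
\end{equation}
The triangle inequality finishes the proof.
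\end{proof}

For fixed $k$, \eqref{count} bounds the last term in the theorem by $CNh^3\lambda_{\ell,N}$. The error of each fixed eigenvalue is thus $O(N^{-1/2})$, the rate sought in \cite{PH}.

\begin{remark}
In \cite{PH}, the numbers $\lambda_{\ell,N}$ are identified with Ritz values of a subspace of $H^1(TM)$. Because different rows use different charts, we do not assume this identification. The bias estimate for Ritz values is \eqref{bias}, and Lemma~\ref{forms} measures the distance from them to $\lambda_{\ell,N}$.
\end{remark}

It remains to treat arbitrary rings and arbitrary $k$ under the gap condition. This case uses none of the preceding lemmas.

\begin{lem}\label{crawford}
For any $k$ and any regular rings, compatible or not, $c(\bA,\bB)\le Ch^2$.
\end{lem}

\begin{proof}
Since $\operatorname{tr}P=2$, there is a coordinate vector $\mathbf e\in\R^3$ for which $U_j=P(x_j)\mathbf e$ satisfies $|\bU|^2\ge2N/3$. Fix $i$ and write $F=F_{z_i}$. On $R(i)$ the metric is $I+O(h^2)$, and the covariant derivative of the field \eqref{field} is
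\[
DF\,Dy+(P_Fn_i)\,D^2z_i(y,\cdot)=\bT_i\,Dy+O(h)(|y|+|Dy|).
\]
For $\bU$, the coefficient $y$ interpolates $\psi=\bT_i^\top(P\circ F)\mathbf e$, which is bounded in $C^2$. Thus $Dy=D\psi(0)+O(h)$. For $\bU^{(i)}$, the coefficient is $e_i\psi(0)$, where $e_i$ is the hat function of the origin and $De_i=O(h^{-1})$. The $i$th stiffness integrand in \eqref{matrices}, with $\bW=\bU$, is therefore
\[
\big(\langle\psi(0)\,De_i,\,D\psi(0)\rangle+O(1)\big)\,dv .
\]
The first term integrates to zero because $e_i$ vanishes on $\partial R(i)$. The mass integrand is $O(1)$, and $R(i)$ has area $O(h^2)$. Summing over $i$ gives $|\bU^\top\bA\bU|+|\bU^\top\bB\bU|\le CNh^2\le Ch^2|\bU|^2$.
\end{proof}

\begin{theo}\label{main}
Fix any $C_*>0$. There are constants $C_0,C_1$, independent of $N$, $h$, $k$ and $\ell$, such that \eqref{target} holds for all $\ell\le2N$ in each of the following cases:
\begin{enumerate}
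\item[(a)] the rings are compatible and $k_0\le k\le c_0/h$;
\item[(b)] the gap condition $c(\bA,\bB)>C_*Nh^3$ holds.
\end{enumerate}
Case (b) is \cite[Theorem 4.1]{PH}.
\end{theo}

\begin{proof}
Let $\Theta\ge1$ be the product of the two square roots in \eqref{target}. By Lemma~\ref{crawford}, \eqref{count} and $h\le1$,
\begin{equation}\label{ratio}
\frac{Nh^3}{c(\bA,\bB)}\ge cNh\ge c .
\end{equation}
So it suffices to bound the middle member of \eqref{target} by $C_0\lambda_\ell^2h^2$ plus a constant multiple of $\Theta$. In case (a) this follows from Theorem~\ref{convergence}. In case (b), \eqref{ratio} gives $Nh\le C/C_*$. By \eqref{count}, $N\le C(Nh)^2\le N_*$ for a fixed integer $N_*$. The middle member is then at most
\[
\lambda_{2N_*}+2|\lambda_{\ell,N}|+|\widehat\lambda_{\ell,N}|\le(\lambda_{2N_*}+3)\,\Theta .\qedhere
\]
\end{proof}

The discussion in \cite[Section 4.4]{PH} suggests that the gap condition holds for large $N$, since its right side tends to zero. Lemma~\ref{crawford} shows that the left side tends to zero faster, so the condition fails for all large $N$.

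\section{Summary}\label{summary}

We proved the eigenvalue bound of \cite{PH} as stated. For compatible meshes we also removed the gap condition and the dependence on the Crawford number, which yields convergence at the rate $N^{-1/2}$ for fixed $k\ge k_0$. The main step is Lemma~\ref{local}, which replaces the covariant derivative in every chart by the single expression $P\,du$. We make no convergence claim for incompatible meshes, where Remark~\ref{grid} shows that the mass matrix can be inconsistent. As in the original theorem, estimated tangent planes, numerical quadrature and samples that are not quasi-uniform are not covered.

\begin{thebibliography}{99}

\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{BIKL} D.~Burago, S.~Ivanov, Y.~Kurylev, and J.~Lu. Approximations of the connection Laplacian spectra. arXiv:2012.09997.

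\bibitem{DN} A.~Demlow and M.~Neilan. A tangential and penalty-free finite element method for the surface Stokes problem. arXiv:2307.01435.

\bibitem{DGS} G.~Dong, H.~Guo, and Z.~Shi. Discontinuous Galerkin methods for the Laplace--Beltrami operator on point cloud. arXiv:2012.15433.

\bibitem{Dziuk} G.~Dziuk. Finite elements for the Beltrami operator on arbitrary surfaces. In \emph{Partial Differential Equations and Calculus of Variations}, Lecture Notes in Math.\ 1357, pages 142--155. Springer, 1988.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{HLL} P.~Hansbo, M.~G. Larson, and K.~Larsson. Analysis of finite element methods for vector Laplacians on surfaces. arXiv:1610.06747.

\bibitem{LLZ} R.~Lai, J.~Liang, and H.~Zhao. A local mesh method for solving PDEs on point clouds. \emph{Inverse Probl. Imaging}, 7:737--755, 2013.

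\bibitem{Liu} X.~Liu. A framework of verified eigenvalue bounds for self-adjoint differential operators. \emph{Appl. Math. Comput.}, 267:341--355, 2015.

\bibitem{MSD} D.~Mirzaei, R.~Schaback, and M.~Dehghan. On generalized moving least squares and diffuse derivatives. \emph{IMA J. Numer. Anal.}, 32:983--1000, 2012.

\bibitem{PH} J.~W. Peoples and J.~Harlim. A higher order local mesh method for approximating 1-Laplacians on unknown manifolds. arXiv:2405.15735, 2024. Numbering follows the version dated November 2026.

\bibitem{Reusken} A.~Reusken. Analysis of finite element methods for surface vector-Laplace eigenproblems. arXiv:2011.02851.

\bibitem{SW} A.~Singer and H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. \emph{Inf. Inference}, 6:58--123, 2017.

\bibitem{Stewart} G.~W. Stewart. Perturbation bounds for the definite generalized eigenvalue problem. \emph{Linear Algebra Appl.}, 23:69--85, 1979.

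\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
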